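\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amsfonts}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{{\rm r}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}

\title{On the Sharp Rate of Weighted Low Rank Approximation with a Chordal Pattern of Preserved Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low rank approximation can be made to preserve chosen entries of a matrix, in the limit, by giving them a large weight $\lambda$. Dutta and Li proved the rate $O(1/\lambda)$ when these entries fill whole columns, where the limit has the closed form of Golub, Hoffman, and Stewart. We treat every chordal bipartite pattern of entries, including blocks, staircases, bands, and forests. The answer is governed by one combinatorial number, the depth $d$ of the pattern. The constraints satisfy an error bound with the optimal exponent $1/d$, and Lagrange multipliers exist however degenerate the preserved values are. Under the analogue of the singular value gap, the weighted solutions converge at the rate $\lambda^{-1/(d-1)}$ for $d\ge2$, and this is sharp. For almost all values of the other entries the rate is $\lambda^{-2}$. Without chordality there is no uniform rate, even when all columns but four are preserved.
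\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $r\ge1$. We write $\rk(X)$ for the rank and $\|\cdot\|$ for the Frobenius or Euclidean norm. By the Eckart--Young theorem, a nearest matrix to $A$ of rank at most $r$ is the truncated singular value decomposition $H_r(A)$. Truncation usually changes every entry, including those that are known exactly. Golub, Hoffman, and Stewart showed how to protect whole columns.

\begin{theorem}[\cite{ghs}]\label{t:ghs}
Let $A=(A_1\;A_2)$ with $\rk(A_1)=k\le r$. Among the matrices $(A_1\;X_2)$ of rank at most $r$, the nearest ones to $A$ have
$$X_2=P_{A_1}(A_2)+H_{r-k}\big(P_{A_1}^\perp(A_2)\big),$$
where $P_{A_1}$ projects orthogonally onto the column space of $A_1$ and $P^\perp_{A_1}=I-P_{A_1}$.
\end{theorem}

Exact entries need not fill columns. Let $\Omega$ be a nonempty proper subset of the positions of $A$, called the \emph{pattern}, and let $P_\Omega$ set all other entries to zero. We call the positions in $\Omega$ \emph{preserved} and the others \emph{free}. Put
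$$\cF=\{X:\ \rk(X)\le r,\ P_\Omega X=P_\Omega A\}.$$
For fixed positive weights $W^*_{ij}$ on the free positions (all ones in Theorem~\ref{t:ghs}), the constrained problem is
\begin{equation}\label{con}
\min_{X\in\cF}f(X),\qquad f(X)=\sum_{(i,j)\notin\Omega}(W^*_{ij})^2(A_{ij}-X_{ij})^2 .
\end{equation}
The method of weighting replaces it by
\begin{equation}\label{wei}
\min_{\rk(X)\le r}\|(A-X)\odot W\|^2,
\end{equation}
where $\odot$ is the entrywise product and
$$\lambda=\min_{(i,j)\in\Omega}W_{ij}\to\infty,\qquad \eta=\max_{(i,j)\notin\Omega}|W_{ij}-W^*_{ij}|\to0 .$$
If $\cF\neq\emptyset$, compactness shows that the solutions of (\ref{wei}) approach those of (\ref{con}). The question is how large the weights must be.

For linear least squares with a uniform weight the error is $O(\lambda^{-2})$ \cite{vanloan}. For low rank approximation, uniformly scaled columns were analyzed by Stewart \cite{stewart}. Dutta and Li \cite{dl} allowed arbitrary large weights on the columns $A_1$ and proved the rate $O(1/\lambda)$ for $\eta=0$, assuming a gap between the singular values $\sigma_{r-k}$ and $\sigma_{r-k+1}$ of $P^\perp_{A_1}(A_2)$. Their proof perturbs the formula in Theorem~\ref{t:ghs}. Demmel \cite{demmel} extended that formula to the case in which the free positions form a submatrix. For general patterns no such formula is known, and $\cF$ can be singular even at matrices of rank exactly $r$. We show that for a large class of patterns the rate can nevertheless be read off from $\Omega$.

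\begin{definition}
View $\Omega$ as a bipartite graph on the rows and columns. It is \emph{chordal} if it has no induced cycle of length six or more. Its \emph{depth} is the largest $d$ for which there are rows $i_1,\dots,i_d$ and columns $j_1,\dots,j_d$ with
\begin{equation}\label{depth}
(i_a,j_a)\notin\Omega\ \text{ for all }a,\qquad (i_a,j_b)\in\Omega\ \text{ for all }a<b .
\end{equation}
\end{definition}

\begin{remark}
{\rm Repeating rows and columns, so that positions become blocks, changes neither chordality nor depth. The depth is one exactly when the free positions form a submatrix, which is the setting of \cite{ghs,demmel,dl}. Block diagonal patterns, forests, staircases with $s$ steps, and bands with at most $s$ entries in a row are all chordal. Their depths are at most $2$, $3$, $s+1$, and $s+1$.}
\end{remark}

The main step is an error bound, which estimates the distance to $\cF$ by a power of the error in the preserved entries. Lipschitz error bounds are known for a rank constraint combined with certain special convex sets \cite{bipan}. For affine constraints, Chen, Sun, and Zhang \cite{csz} obtain an exponent from the general {\L}ojasiewicz inequality for polynomials. It is exponentially small in the size of the matrix, and they ask for conditions that give a better one. Our exponent is $1/d$, whatever the rank and the block sizes. In the convex problem of positive semidefinite completion, chordal graphs are known to give good error bounds \cite{dpw,sturm}. Chordal bipartite patterns have been studied in connection with the least rank of a completion, that is, with whether $\cF$ is empty \cite{bbs,cjrw,woerdeman}. We know of no earlier result on their error bounds or multipliers.

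Section 2 states the results. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

\section{Limiting behavior of solutions as $\lambda\to\infty$ and $\eta\to0$}
Let $X(W)$ be any solution of (\ref{wei}). A solution $X^*$ of (\ref{con}) has \emph{quadratic growth} if, for some $c>0$,
\begin{equation}\label{growth}
f(Y)\ge f(X^*)+c\|Y-X^*\|^2\qquad\text{for all }Y\in\cF .
\end{equation}

\begin{theorem}\label{t:rate}
Let $\Omega$ be chordal of depth at most $d$, where $d\ge2$, and let $\cF\ne\emptyset$. As $\lambda\to\infty$ and $\eta\to0$, the following hold.

{\rm (i)} For every $A$, $\dist(X(W),\cF)=O(\lambda^{-2/(2d-1)})$.

{\rm (ii)} If $X^*$ has quadratic growth, then
$$X(W)=X^*+O\big(\lambda^{-1/(d-1)}+\eta\big).$$

{\rm (iii)} Fix the preserved entries of $A$. For almost all values of the free entries, (\ref{con}) has a solution $X^*$ with quadratic growth, and $X(W)=X^*+O(\lambda^{-2}+\eta)$ provided that the weights on $\Omega$ are $O(\lambda)$.
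\end{theorem}

\begin{remark}\label{r:gap}
{\rm In the setting of Theorem~\ref{t:ghs}, the gap condition implies (\ref{growth}). Choose $s>1$ with $s\sigma_{r-k+1}\le\sigma_{r-k}$. Then $X^*$ is still optimal when $A$ is replaced by $X^*+s(A-X^*)$, and expanding the squares gives (\ref{growth}) with $c=1-1/s$. Thus (ii) with $d=2$ contains \cite[Theorem 2.1]{dl}, together with its extension to $\eta\ne0$, which was left open there.}
\end{remark}

Theorem~\ref{t:rate} rests on two properties of $\cF$. Neither needs any assumption on the values of the preserved entries.

\begin{theorem}\label{t:eb}
Let $\Omega$ be chordal of depth at most $d$, and let $K>0$. There are $\epsilon_0,C>0$, depending on $A,\Omega,r,d,K$, with the following property. If $\rk(X)\le r$, $\|X\|\le K$, and $\epsilon=\|P_\Omega(X-A)\|\le\epsilon_0$, then there is $Y\in\cF$ with
$$\|X-Y\|\le C\epsilon^{1/d}.$$
\end{theorem}

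Let $\cM$ be the manifold of matrices of rank $r$, with tangent spaces $T_X\cM$, and put $\cK(X)=\{\xi\in T_X\cM:P_\Omega\xi=0\}$.

\begin{theorem}\label{t:mult}
Let $\Omega$ be chordal and $X\in\cF\cap\cM$. Then $\cK(X)$ is spanned by velocities at $X$ of smooth curves in $\cF$ through $X$. Consequently, if $X$ is a local minimizer on $\cF$ of a differentiable function $g$, then
$$\nabla g(X)=\Lambda+N,\qquad \Lambda=P_\Omega\Lambda,\quad N\perp T_X\cM .$$
\end{theorem}

In other words, Guignard's constraint qualification \cite{guignard} holds at every point of rank $r$, singular or not. The next result shows that the depth is the right invariant for each pattern separately.

\begin{theorem}\label{t:sharp}
Let $\Omega$ be any pattern of depth $d$.

{\rm (i)} If $d\ge2$, there are $A$ and $r$ for which the bound in Theorem~\ref{t:eb} fails for every exponent larger than $1/d$.

{\rm (ii)} If $d\ge3$, then, after repeating some rows and columns of $\Omega$, there are $A$, $r$, $W^*$, and $c'>0$ such that (\ref{growth}) holds and
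$$\|X(W)-X^*\|\ge c'\lambda^{-1/(d-1)}$$
for all large $\lambda$, when $\eta=0$ and all weights on $\Omega$ equal $\lambda$.
\end{theorem}

The rate $1/\lambda$ for $d=2$ is also attained; see Remark~\ref{r:two}. Finally, chordality cannot be omitted from Theorems \ref{t:rate}, \ref{t:eb}, and \ref{t:mult}.

\begin{theorem}\label{t:bad}
For each $p\ge2$ there are a $(6p-4)\times4p$ pattern of depth four, with all free positions in four columns, and values of the preserved entries, such that the following hold for $r=4p-2$. The set $\cF$ is a single matrix $X^*$ of rank $r$. No error bound holds near $X^*$ with exponent larger than $1/p$. For every $W^*$ and all values of the free entries outside a hyperplane, (\ref{con}) has no Lagrange multiplier, and there is $c'>0$ with
$$\|X(W)-X^*\|\ge c'\lambda^{-2/(2p-1)}$$
for all large $\lambda$, when $\eta=0$ and all weights on $\Omega$ equal $\lambda$.
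\end{theorem}

\begin{remark}
{\rm We do not claim that every nonchordal pattern behaves badly, or that the exponent in Theorem~\ref{t:rate}(i) is optimal. As in \cite[Section 2]{dl}, the rates concern global minimizers. The proof of Theorem~\ref{t:eb} is constructive and applies to any approximate solution, however it was computed.}
\end{remark}

\section{Proofs of the upper bounds in Section 2}
A \emph{rectangle} is a maximal pair $x=(I_x,J_x)$ of a row set and a column set, possibly empty, with $I_x\times J_x\subset\Omega$. Write $x\le y$ if $J_x\subset J_y$, or equivalently $I_x\supset I_y$. The rectangles form a lattice $\cL$, the concept lattice of $\Omega$. Its least element $\hat0$ consists of all rows and the fully preserved columns. Its greatest element $\hat1\neq\hat0$ consists of the fully preserved rows and all columns. Let $x(j)$ be the least rectangle with $j\in J_x$, and $y(i)$ the greatest rectangle with $i\in I_y$. Then
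\begin{equation}\label{inc}
(i,j)\in\Omega\iff x(j)\le y(i).
\end{equation}

Let $h(x)$ be the number of steps in a longest chain from $\hat0$ to $x$. Then $h(\hat1)$ is at most the depth. Indeed, given $z_0>\dots>z_k$, choose $j_a\in J_{z_{a-1}}\setminus J_{z_a}$. By maximality of $z_a$ there is $i_a\in I_{z_a}$ with $(i_a,j_a)\notin\Omega$. These $k$ rows and columns satisfy (\ref{depth}).

Chordality enters only through the following lemma, which says that $\cL$ is dismantlable. It is known \cite{bs,bg,kr}, and we include a short proof.

\begin{lemma}\label{l:order}
If $\Omega$ is chordal, then $\cL$ can be listed, beginning with $\hat1,\hat0$, so that for every later element $y$ there is a greatest earlier element $y^-$ below $y$ and a least earlier element $y^+$ above $y$.
\end{lemma}

\begin{proof}
A chordal pattern stays chordal if we add a row $w$ adjacent exactly to the common neighbors of a set $Q$ of rows. To see this, suppose that $w,j_1,i_1,j_2,\dots,i_{k-1},j_k$ is an induced cycle with $k\ge3$. Some $i\in Q$ is adjacent to $j_1$ and $j_k$ but not to $j_2$. If $l\ge3$ is least with $i$ adjacent to $j_l$, then $i,j_1,i_1,\dots,j_l$ is an induced cycle of length $2l$ in the old pattern, a contradiction. The same holds for columns.

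Add for each $y\in\cL$ a row adjacent to $J_y$. Then add for each $x\in\cL$ a column adjacent to the common neighbors of $J_x$. The new vertices induce the bipartite graph of the relation $x\le y$ on two copies of $\cL$, so this graph is chordal.

Let $\cL'$ be a sublattice containing $\hat0$, $\hat1$, and a third element. The graph of the relation $p\le q$, between the join-irreducible elements $p$ and the meet-irreducible elements $q$ of $\cL'$, is chordal and has an edge. By a theorem of Golumbic and Goss \cite{gg}, such a graph has an edge $pq$ for which every neighbor of $p$ is adjacent to every neighbor of $q$. Now $q$ is the join of its neighbors and $p$ is the meet of its neighbors, so $q\le p$. Hence $p=q$ has exactly one lower and one upper cover in $\cL'$, and deleting it leaves a sublattice. Start from $\cL$, delete elements in this way, and reverse the order.
\end{proof}

For a factorization $X=UV$ with inner dimension $r$, let $u_i$ be the rows of $U$ and $v_j$ the columns of $V$. Let $U_x$ consist of the rows in $I_x$, and $V_x$ of the columns in $J_x$. Let $A_x$ be the submatrix of $A$ on $I_x\times J_x$, and $M_x\subset\R^{I_x}$ its column space. We write $\rho_y$ for restriction of a vector to the coordinates $I_y$. For $x\le y$ we have $\rho_yU_x=U_y$ and $\rho_yM_x\subset M_y$. Finally, $P_S$ is the orthogonal projection onto a subspace $S$, and $\dagger$ denotes the pseudoinverse.

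\medskip\noindent{\it Proof of Theorem~\ref{t:eb}.}
We truncate each $V_x$ at a threshold that depends on the height of $x$. This gives subspaces that are nearly nested. We then make them exactly nested, with no further loss in the exponent.

Assume $\epsilon>0$ and put $\delta=\epsilon^{1/d}$. Implied constants depend only on $A,\Omega,r,d,K$, and $\delta$ is small.

{\it Step 1: a reduction.} Suppose that a fully preserved column of $A$ is a linear combination of the other fully preserved columns. Delete it from $A$, $X$, and $\Omega$. If $Y$ solves the smaller problem, append the same combination of its columns. This keeps the rank and restores the column of $A$, which is within $\epsilon$ of that of $X$. Rows are treated in the same way. So we may assume that $A_{\hat0}$ has independent columns and that $M_{\hat1}=\R^{I_{\hat1}}$.

{\it Step 2: truncation.} Factor $X=UV$ with $U,V=O(1)$. Then $U_xV_x=A_x+O(\epsilon)$. Let $S_{\hat1}=\R^r$, and let $S_{\hat0}$ be the column space of $V_{\hat0}$. For every other $x$, let $S_x$ be spanned by the left singular vectors of $V_x$ whose singular values exceed $\delta^{h(x)}$. In all cases
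\begin{equation}\label{cols}
\dist(v_j,S_x)\le\delta\qquad(j\in J_x).
\end{equation}
If $x\ne\hat1$, each unit vector $s\in S_x$ can be written $s=V_xc$ with $\|c\|=O(\delta^{-h(x)})$. For $x=\hat0$ this holds because $UV_{\hat0}=A_{\hat0}+O(\epsilon)$ and $A_{\hat0}$ is injective.

Write $S\prec T$ if every unit vector of $S$ lies within $O(\delta)$ of $T$. For $x<y\ne\hat1$, the columns of $V_x$ are columns of $V_y$, so $\dist(s,S_y)\le\delta^{h(y)}\|c\|=O(\delta)$. Therefore
\begin{equation}\label{nest}
S_x\prec S_y\qquad(x\le y).
\end{equation}
For $x\ne\hat1$ we also have $U_xs=A_xc+O(\epsilon\delta^{-h(x)})$ and $h(x)\le d-1$. Hence
\begin{equation}\label{range}
\dist(U_xs,M_x)=O(\delta)\|s\|\qquad(s\in S_x),
\end{equation}
and by Step 1 this holds for $x=\hat1$ too.

{\it Step 3: exact nesting.} We construct subspaces $T_x\subset\R^r$ and linear maps $\phi_x:T_x\to M_x$ such that
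\begin{align}
&T_x\prec S_x\prec T_x,\qquad \phi_xs=U_xs+O(\delta)\|s\|\quad(s\in T_x),\label{close}\\
&T_x\subset T_y,\qquad \phi_y=\rho_y\phi_x\ \text{ on }T_x\quad(x\le y).\label{exact}
\end{align}
Note first that (\ref{close}) implies that $\phi_x$ has a right inverse $R_x:M_x\to T_x$ of norm $O(1)$. Indeed, by (\ref{cols}) and (\ref{close}), for $w\in M_x$,
$$\phi_xP_{T_x}V_xA_x^\dagger w=U_xV_xA_x^\dagger w+O(\delta)\|w\|=w+O(\delta)\|w\|,$$
so this endomorphism of $M_x$ has a bounded inverse.

We follow the list of Lemma~\ref{l:order}, starting with $T_{\hat1}=\R^r$ and $\phi_{\hat1}=U_{\hat1}$. Let $y$ be the next element, and put $x=y^-$, $z=y^+$. For $y=\hat0$, take $z=\hat1$ and read $T_x$ as $\{0\}$. By transitivity it suffices to obtain (\ref{exact}) for the pairs $x,y$ and $y,z$. Let
$$Z=\{s\in T_z:\ \phi_zs\in\rho_zM_y\}.$$
By (\ref{exact}) for $x,z$, we have $T_x\subset Z$. We claim that $S_y\prec Z$. For a unit vector $s\in S_y$, put $w=P_{M_y}U_ys$ and $s'=P_{T_z}s$. By (\ref{nest})--(\ref{close}), both $s'-s$ and $\rho_zw-\phi_zs'$ are $O(\delta)$. The vector $s'+R_z(\rho_zw-\phi_zs')$ lies in $Z$, which proves the claim.

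Define
$$T'=P_Z(S_y\cap T_x^\perp),\qquad T_y=T_x\oplus T' .$$
The sum is orthogonal because $T_x\subset Z$. We have $T_x\prec S_y$ by (\ref{nest}) and (\ref{close}), and $T'\prec S_y$ by the claim. Thus $T_y\prec S_y$. Since $P_Z$ is injective on $S_y$, we also have $\dim T_y\ge\dim S_y$. So $P_{S_y}$ maps $T_y$ onto $S_y$ while moving unit vectors by $O(\delta)$, and $S_y\prec T_y$. Clearly $T_x\subset T_y\subset Z\subset T_z$.

Fix a linear right inverse $G:\rho_zM_y\to M_y$ of $\rho_z$. It depends only on $A$ and $\Omega$. Put $\phi_y=\rho_y\phi_x$ on $T_x$, and
$$\phi_ys=w+G(\phi_zs-\rho_zw),\qquad w=P_{M_y}U_ys\qquad(s\in T').$$
This is defined because $T'\subset Z$. On both summands $\rho_z\phi_y=\phi_z$, which gives (\ref{exact}). On $T_x$ the estimate for $\phi_y$ in (\ref{close}) follows from that for $\phi_x$. For a unit vector $s\in T'$ it follows from $w=U_ys+O(\delta)$ and $\phi_zs-\rho_zw=O(\delta)$. This completes the induction.

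{\it Step 4: the new factors.} For a column $j$, let $x=x(j)$, $a=(A_{ij})_{i\in I_x}\in M_x$, and
$$v_j'=P_{T_x}v_j+R_x(a-\phi_xP_{T_x}v_j).$$
Then $v'_j\in T_x$ and $\phi_xv'_j=a$. By (\ref{cols}) and (\ref{close}), $v_j'=v_j+O(\delta)$. For a row $i$, let $u_i'$ be the linear functional that equals the $i$th coordinate of $\phi_{y(i)}$ on $T_{y(i)}$ and equals $u_i$ on $T_{y(i)}^\perp$. Then $u_i'=u_i+O(\delta)$. If $(i,j)\in\Omega$, then (\ref{inc}) and (\ref{exact}) give
$$u_i'v_j'=(\phi_{y(i)}v'_j)_i=(\phi_{x(j)}v'_j)_i=A_{ij}.$$
Thus $Y=U'V'$ lies in $\cF$, and $Y=X+O(\delta)$. $\Box$

\medskip
We turn to Theorem~\ref{t:mult}. Fix $X=UV$. Call a family $(\theta_x)_{x\in\cL}$ of $r\times r$ matrices \emph{admissible} if
\begin{equation}\label{adm}
U_y(\theta_x-\theta_y)V_x=0\qquad(x\le y).
\end{equation}
Call it \emph{elementary} if, in addition, $\theta_x=c_x\,pq^T$ with fixed vectors $p,q$ and $c_x\in\{0,1\}$. Elementary families play the part of rotations about a hinge in rigidity theory; see \cite{sc} for the analogy between rigidity and completion.

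\begin{lemma}\label{l:span}
If $\Omega$ is chordal, the elementary families span the admissible families.
\end{lemma}

\begin{proof}
We prove this for families indexed by each initial segment of the list in Lemma~\ref{l:order}. It is clear for $\{\hat1\}$. Let $y$ be the next element, with $x=y^-$ and $z=y^+$. For $y=\hat0$, take $z=\hat1$ and read $V_x$ as $0$. An extension of an admissible family to $y$ is admissible as soon as (\ref{adm}) holds for the pairs $x,y$ and $y,z$.

Every elementary family has an elementary extension. If $q^TV_x=0$, put $c_y=c_z$. Otherwise (\ref{adm}) for $x,z$ gives $(c_x-c_z)U_zp=0$, and we put $c_y=c_x$. In either case both conditions hold.

By induction it remains to treat a family that vanishes except at $y$. Then
$$U_y\theta_yV_x=0,\qquad U_z\theta_yV_y=0 .$$
Choose a basis $(p_a)$ of $\R^r$ adapted to $\ker U_y\subset\ker U_z$, and a basis $(q_b)$ adapted to $\ker V_y^T\subset\ker V_x^T$. Each of the two equations says that certain coordinates of $\theta_y$ in the basis $(p_aq_b^T)$ vanish. So their common solutions are spanned by the matrices $p_aq_b^T$ that satisfy both. Each of these gives an elementary family supported at $y$.
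\end{proof}

\medskip\noindent{\it Proof of Theorem~\ref{t:mult}.}
Write $\xi\in\cK(X)$ as $\xi=\dot UV+U\dot V$. On each rectangle, $U_x\dot V_x=-\dot U_xV_x$. This matrix has its columns in the column space of $U_x$ and its rows in the row space of $V_x$. Hence it equals $U_x\theta_xV_x$ for some $\theta_x$. For $x\le y$, both $U_y\theta_xV_x$ and $U_y\theta_yV_x$ equal $U_y\dot V_x$, so the family is admissible.

Let $U^\theta$ have rows $-u_i\theta_{y(i)}$, and let $V^\theta$ have columns $\theta_{x(j)}v_j$. A position $(i,j)\in\Omega$ lies in both rectangles $x(j)$ and $y(i)$. Therefore $(\dot U-U^\theta)V$ and $U(\dot V-V^\theta)$ each vanish on $\Omega$, and each is the velocity of a straight line in $\cF$ through $X$. What is left of $\xi$ is $U^\theta V+UV^\theta$, which is linear in $\theta$. By Lemma~\ref{l:span} we may assume that $\theta$ is elementary. Put
$$u_i(t)=u_i\exp(-t\theta_{y(i)}),\qquad v_j(t)=\exp(t\theta_{x(j)})v_j .$$
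For $(i,j)\in\Omega$, let $D=\theta_{x(j)}-\theta_{y(i)}$. By (\ref{inc}) and (\ref{adm}), $u_iDv_j=0$. The matrices $\theta_x$ commute, and $\exp(tD)-I$ is a multiple of $D$ because $\rk(D)\le1$. Hence $u_i(t)v_j(t)=u_iv_j$. The curve $U(t)V(t)$ therefore lies in $\cF$ and has the required velocity.

At a local minimizer, $\nabla g(X)$ is orthogonal to all these velocities. So it lies in $\cK(X)^\perp$, which is the sum of the range of $P_\Omega$ and $(T_X\cM)^\perp$. $\Box$

\medskip
We need one standard estimate. Near $X^*\in\cM$, the manifold is the graph over $T_{X^*}\cM$ of a smooth map with zero derivative at the origin. Thus, for $N\perp T_{X^*}\cM$ and $X,Y\in\cM$ near $X^*$,
\begin{equation}\label{curv}
|\langle N,X-Y\rangle|\le C\|X-Y\|\big(\|X-X^*\|+\|Y-X^*\|\big).
\end{equation}
From now on $C$ denotes a constant that may change from line to line.

\medskip\noindent{\it Proof of Theorem~\ref{t:rate}.}
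If $A\in\cF$, then $X(W)=A$ and all claims are trivial. Otherwise every solution of (\ref{con}) has rank exactly $r$, since a matrix of smaller rank can be improved in one free entry.

Write $X=X(W)$, $\epsilon=\|P_\Omega(X-A)\|$, and $\delta=\epsilon^{1/d}$. Let $f_W$ be $f$ with $W$ in place of $W^*$. By optimality,
\begin{equation}\label{opt}
\lambda^2\delta^{2d}+f_W(X)\le f_W(Y)\qquad(Y\in\cF).
\end{equation}
So $X$ is bounded, $\epsilon\to0$, and every accumulation point of $X(W)$ solves (\ref{con}). These three facts hold for any pattern. By Theorem~\ref{t:eb}, choose $Y\in\cF$ with $\|X-Y\|\le C\delta$.

(i) By (\ref{opt}), $\lambda^2\delta^{2d}\le C\delta$, so $\delta=O(\lambda^{-2/(2d-1)})$.

(ii) Put $\beta=\|X-X^*\|$, which tends to zero. By Theorem~\ref{t:mult}, $\nabla f(X^*)=\Lambda+N$. We have $\langle\Lambda,Y-X\rangle=O(\epsilon)=O(\delta^2)$. With (\ref{curv}) and Taylor's formula this gives
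$$|f(Y)-f(X)|\le C(\delta^2+\delta\beta).$$
The function $f_W-f$ has Lipschitz constant $O(\eta)$ on bounded sets. Apply (\ref{opt}) with $X^*$ in place of $Y$, and then (\ref{growth}):
$$\lambda^2\delta^{2d}\le f(X^*)-f(X)+C\eta\beta\le-c\|Y-X^*\|^2+C(\delta^2+\delta\beta+\eta\beta).$$
Since $\|Y-X^*\|^2\ge\beta^2/2-C\delta^2$, we obtain
$$\lambda^2\delta^{2d}+\tfrac c4\beta^2\le C(\delta^2+\eta^2).$$
Either $\delta\le\eta$, or $\lambda^2\delta^{2d-2}\le2C$. In both cases $\beta=O(\lambda^{-1/(d-1)}+\eta)$.

(iii) We first use two standard genericity arguments (compare \cite{dil}). Identify a matrix that has the given preserved entries with the vector in $\R^q$ of its free entries, scaled by $W^*$. Then (\ref{con}) asks for a nearest point $X^*$ to $A$ in the closed set $\cF\subset\R^q$. The function
$$\psi(A)=\max_{Y\in\cF}\big(2\langle A,Y\rangle-\|Y\|^2\big)=\|A\|^2-\dist(A,\cF)^2$$
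is convex and has the subgradient $2X^*$ at $A$. By Alexandrov's theorem it has a second order Taylor expansion at almost every $A$. For such $A$ there is $C>0$ with
$$\psi(A+E)\le\psi(A)+2\langle E,X^*\rangle+C\|E\|^2$$
for all $E$; for $E$ away from zero, use $\psi\le\|\cdot\|^2$. Given $Y\in\cF$, take $E=(Y-X^*)/C$ and bound the left side below by $2\langle A+E,Y\rangle-\|Y\|^2$. This gives (\ref{growth}).

Next, split the semialgebraic set $\cF\cap\cM$ into finitely many smooth semialgebraic manifolds $\mathcal S$, on each of which $\dim\cK$ is constant \cite{bcr}. The tangent spaces of $\mathcal S$ lie in the spaces $\cK$. If $X^*\in\mathcal S$, then Theorem~\ref{t:mult} puts $A$ in the semialgebraic set
$$\{Y+E:\ Y\in\mathcal S,\ E\perp\cK(Y)\}\subset\R^q ,$$
whose dimension is at most $\dim\mathcal S+q-\dim\cK$. So for almost every $A$, the manifold containing $X^*$ has $T_{X^*}\mathcal S=\cK(X^*)$.

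Fix $A$ with both properties. Choose coordinates $(s,w)$ on $\cM$, centered at $X^*$, in which $\mathcal S=\{w=0\}$. Let $\pi(s,w)$ be the error in the preserved entries. Then $\pi(s,0)=0$, and $\partial_w\pi(0,0)$ is injective. Hence, near the origin, $\|\pi(s,w)\|$ is comparable to $\|w\|$, and $\pi(s,w)-\pi(0,w)=O(\|s\|\|w\|)$.

Let $X(W)$ have coordinates $(s,w)$. Comparison with $(s,0)$ gives $\lambda^2\|w\|^2\le C\|w\|$, so $w=O(\lambda^{-2})$. Now compare with $(0,w)$. Since the weights on $\Omega$ are $O(\lambda)$, the terms of (\ref{wei}) on $\Omega$ change by $O(\lambda^2\|w\|^2\|s\|)$. By (\ref{growth}), for some $c_1>0$,
$$f_W(s,w)-f_W(0,w)\ge c_1\|s\|^2-C\|s\|(\|w\|+\eta).$$
Optimality of $(s,w)$ now gives $s=O(\lambda^{-2}+\eta)$. $\Box$

\section{Proofs of the lower bounds in Section 2}
In this section $\eta=0$ and all weights on $\Omega$ equal $\lambda$. Let $F_\lambda$ be the objective of (\ref{wei}) minus $f(X^*)$.

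\subsection{Patterns of a given depth}
{\it Proof of Theorem~\ref{t:sharp}.} Fix rows and columns as in (\ref{depth}). All entries not mentioned below are zero.

(i) We use the familiar perturbation of a Jordan block. Let $r=d-1$ and $t\ge0$. Let $X_t$ have the entry $t$ at each $(i_a,j_a)$, $-1$ at each $(i_{a+1},j_a)$, and $-t^d$ at $(i_1,j_d)$. Its rows $i_1,\dots,i_d$ are dependent, with coefficients $1,t,\dots,t^{d-1}$, so $\rk(X_t)\le r$. With $A=X_0$ we have $\|P_\Omega(X_t-A)\|=t^d$. In any $Y\in\cF$ the submatrix on these rows and columns is lower triangular and singular, so one of its diagonal entries is zero. Thus $\dist(X_t,\cF)\ge t$.

(ii) We build an example in which feasibility forces $t_1\cdots t_d=0$, while $f$ increases along these $d$ hyperplanes and decreases in a direction between them.

{\it The matrices.} For $t\in\R^d$, let $B$ be the unit upper bidiagonal matrix of order $d-1$ with $B_{a-1,a}=-t_a$ for $2\le a\le d-1$. Then $(B^{-1})_{ab}=t_{a+1}\cdots t_b$ for $a<b$. Put
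$$X_t=\begin{pmatrix}
B&0&I&t_de_{d-1}\\
0&I&-B^{-1}&0\\
t_1e_1^T&0&t_1e_1^TB^{-1}&t_1\cdots t_d\\
I&I&0&t_dB^{-1}e_{d-1}
\end{pmatrix},\qquad X^*=X_0 .$$
The Schur complement of ${\rm diag}(B,I)$ is zero, so $X_t$ has rank $r=2d-2$. The four block rows are, in order, the rows $i_2,\dots,i_d$, copies of $i_1$, the row $i_1$, and copies of $i_d$. The four block columns are $j_1,\dots,j_{d-1}$, copies of $j_d$, copies of $j_1$, and the column $j_d$. Then every nonconstant entry of $X_t$ is free, except $t_1\cdots t_d$. We take the preserved entries of $A$ from $X^*$.

The entry of $X_t$ at $(i_a,j_a)$ is $\pm t_a$. For any matrix $Y$, define $t(Y)$ so that $Y$ and $X_{t(Y)}$ agree at these $d$ positions. Let $Y\in\cF$. Take its row $i_1$, its second block row, and its rows $i_2,\dots,i_d$. Take its column $j_1$, its second block column, and its columns $j_2,\dots,j_d$. By (\ref{depth}), this submatrix of order $r+1$ is lower triangular, with diagonal $t_1,1,\dots,1,\pm t_2,\dots,\pm t_d$, where $t=t(Y)$. Hence
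\begin{equation}\label{prod}
t_1(Y)\cdots t_d(Y)=0\qquad(Y\in\cF).
\end{equation}

Label the rows within each of block rows 1, 2, 4 by $1,\dots,d-1$, and label the third block row $0$. Label the columns within each of block columns 1, 2, 3 by $1,\dots,d-1$, and label the last column $d$. A nonconstant entry of $X_t$ with labels $(a,b)$ is $\pm t_{a+1}\cdots t_b$. For $1\le a\le d-1$, let $p_a$ have entries $-1,-1,1$ on the three rows labeled $a$, and let $q_a$ have entries $-1,1,1$ on the three columns labeled $a$. Let $p_0$ and $q_d$ be the unit vectors of the row labeled $0$ and the column labeled $d$. Then $p_a^TX^*=0$ and $X^*q_b=0$. So
$$N=\sum_{a=1}^{d-1}p_{a-1}q_{a+1}^T\ \perp\ T_{X^*}\cM,\qquad\text{and}\qquad\langle N,X_t-X^*\rangle=\sum_{a=1}^{d-1}t_at_{a+1}.$$
Let $\Theta$ be the set of positions at which $X_t$ has degree one, and let $H$ be the set of the other free positions. Each $t_a$ occurs exactly twice in $\Theta$, and $N$ vanishes on $\Theta$.

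{\it The objective.} The maximum of $\sum_{a<k}t_at_{a+1}$ on the unit sphere of $\R^k$ is $\cos(\pi/(k+1))$. Choose $\kappa$ with
$$\kappa\cos\frac{\pi}{d}<1<\kappa\cos\frac{\pi}{d+1},\qquad\text{and put}\quad\Phi(t)=\|t\|^2-\kappa\sum_{a=1}^{d-1}t_at_{a+1}.$$
Then $\Phi(\tau)<0$ for some $\tau$. On the other hand, there is $c_0>0$ with $\Phi(t)\ge c_0\|t\|^2$ whenever a coordinate of $t$ vanishes.

For a large constant $\mu$, let $W^*$ be $1$ on $\Theta$ and $\sqrt\mu$ on $H$, and let $A=X^*+(\kappa/\mu)P_HN$. For any $Y$, with $\Delta=Y-X^*$,
\begin{equation}\label{obj}
f(Y)-f(X^*)=\|P_\Theta\Delta\|^2+\mu\|P_H\Delta\|^2-2\kappa\langle N,P_H\Delta\rangle .
\end{equation}

{\it Quadratic growth.} A vector $\xi\in T_{X^*}\cM$ satisfies $p_{a-1}^T\xi q_a=0$. If $\xi$ is supported on $\Theta$, this says that its entries at the two positions of $t_a$ agree up to sign. So the map that sends $Y\in\cM$ to $t(Y)$ and the entries of $Y$ outside $\Theta$ is an immersion at $X^*$. Let $Y\in\cF$ be near $X^*$, and put $t=t(Y)$ and $\omega=\|P_H\Delta\|$. It follows that
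$$\|Y-X_t\|\le C(\omega+\|t\|^2),\qquad\|\Delta\|\le C(\omega+\|t\|).$$
Also $\langle N,P_H\Delta\rangle=\langle N,\Delta\rangle$. By (\ref{curv}) and (\ref{obj}),
$$f(Y)-f(X^*)\ge2\Phi(t)+\mu\omega^2-C\big(\omega\|t\|+\omega^2+\|t\|^3\big),$$
where $C$ and the neighborhood do not depend on $\mu$. By (\ref{prod}), $\Phi(t)\ge c_0\|t\|^2$. Hence there is a radius $\varrho>0$ such that, for all large $\mu$, the inequality in (\ref{growth}) holds when $\|\Delta\|\le\varrho$. For $Y\in\cF$ with $\|\Delta\|\ge\varrho$, (\ref{obj}) gives
$$f(Y)-f(X^*)\ge\|\Delta\|^2-\frac{\kappa^2\|N\|^2}{\mu-1}\ge\frac12\|\Delta\|^2$$
for large $\mu$. Fix such a $\mu$. Then (\ref{growth}) holds, and so $X(W)\to X^*$.

{\it The rate.} Since $d\ge3$, the entries of $X_t$ of degree two lie in $H$. By (\ref{obj}),
$$F_\lambda(X_{s\tau})=2\Phi(\tau)s^2+O(s^4)+O(\lambda^2s^{2d}).$$
Taking $s$ to be a small multiple of $\lambda^{-1/(d-1)}$ shows that $F_\lambda(X(W))\le-c_2\lambda^{-2/(d-1)}$ for some $c_2>0$. Now let $\Delta=X(W)-X^*$ and $\epsilon=\|P_\Omega\Delta\|$. By (\ref{obj}) and (\ref{curv}),
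$$F_\lambda(X(W))\ge\lambda^2\epsilon^2-C\epsilon-2\kappa\langle N,\Delta\rangle\ge-C\lambda^{-2}-C\|\Delta\|^2 .$$
As $d\ge3$, the two estimates give $\|\Delta\|\ge c'\lambda^{-1/(d-1)}$ for large $\lambda$. $\Box$

\begin{remark}\label{r:two}
{\rm For depth two, preserve only the $(1,1)$ entry of
$$A=\begin{pmatrix}0&0&2/3\\0&1&0\\2/3&0&2/3\end{pmatrix},$$
with $r=1$ and unit weights $W^*$. A feasible matrix has zero first row or zero first column. The remaining part of $A$ has singular values $1>\sqrt8/3$ in both cases, so $X^*=e_2e_2^T$ has quadratic growth by Remark~\ref{r:gap} with $k=0$. The matrix $N=A-X^*$ is orthogonal to $T_{X^*}\cM$ and has a unit eigenvector $p\perp e_2$ with eigenvalue $\sigma=(1+\sqrt5)/3>1$. Then
$$F_\lambda\big((e_2+sp)(e_2+sp)^T\big)\le2(1-\sigma)s^2+(1+\lambda^2)s^4,$$
so $F_\lambda(X(W))\le-c_2\lambda^{-2}$ for some $c_2>0$. By (\ref{curv}), $F_\lambda(X(W))\ge-C\|X(W)-X^*\|^2$. Hence the rate is exactly $1/\lambda$.}
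\end{remark}

\subsection{A pattern that is not chordal}
{\it Proof of Theorem~\ref{t:bad}.} We use the classical encoding of a linear map by four subspaces \cite{gp}. Let $L$ be the shift on $\R^p$ with $Le_1=0$ and $Le_{k+1}=e_k$. For $z\in\R^{p-1}$, the kernel of $Q(z)=(-z\;\;I_{p-1})$ is spanned by $\hat z=(1,z^T)^T$. Consider
$$\begin{pmatrix}
I&I&-I&0\\ I&L&0&-I\\ Q(z_1)&0&0&0\\0&Q(z_2)&0&0\\0&0&Q(z_3)&0\\0&0&0&Q(z_4)
\end{pmatrix},$$
where only the entries of $z_1,\dots,z_4$ are free. They lie in four columns and in distinct rows, so the depth is four.

A kernel vector has the form $(a,b,a+b,a+Lb)$, where the four parts are multiples of $\hat z_1,\dots,\hat z_4$. So the kernel has dimension at most two. It has dimension two exactly when all $\hat z_k$ are equal to one eigenvector of $L$, that is, when all $z_k=0$. Thus $\cF=\{X^*\}$ and $\rk(X^*)=r$.

Define $X_t$ by taking all $z_k=(t,\dots,t^{p-1})^T$ and replacing $L$ by $L+t^pe_pe_1^T$. The vector $\hat z_k$ is an eigenvector of this matrix, so $\rk(X_t)=r$. We have $\|P_\Omega(X_t-A)\|=|t|^p$ and $\|X_t-X^*\|\ge|t|$. This rules out every exponent larger than $1/p$.

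The velocity $\xi$ of this curve at $t=0$ is a nonzero element of $\cK(X^*)$. The number $\gamma=\langle\nabla f(X^*),\xi\rangle$ vanishes only when the free entries of $A$ lie in a hyperplane. Suppose $\gamma\ne0$. Then $\nabla f(X^*)\notin\cK(X^*)^\perp$, so no multiplier exists. Moreover,
$$F_\lambda(X_t)=\gamma t+O(t^2)+\lambda^2t^{2p}.$$
Take $|t|$ to be a small multiple of $\lambda^{-2/(2p-1)}$, with $\gamma t<0$. This gives $F_\lambda(X(W))\le-c_2\lambda^{-2/(2p-1)}$ for some $c_2>0$. By convexity of $f$,
$$F_\lambda(X(W))\ge-\|\nabla f(X^*)\|\,\|X(W)-X^*\|,$$
and the lower bound follows. $\Box$

\end{document}
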